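\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Q}{\mathcal{Q}}

\title[Hahn's symmetric multiple integrals]{The Hahn Symmetric
Euler--Lagrange Equation for Multiple Integrals and the Smoothness
of Regular Extremizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{39A13, 39A14, 49K10, 49N60}
\keywords{Hahn's symmetric calculus, Euler--Lagrange equation, multiple
integrals, Legendre condition, regularity of extremizers}

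\begin{document}

\begin{abstract}
We extend the Hahn symmetric Euler--Lagrange equation of Brito da Cruz,
Martins and Torres to multiple integrals with vector-valued unknowns,
without assuming that the momenta are differentiable. The difficulty lies at
the lattice points with two or more coordinates equal to the fixed point
$\omega_0$. Suppose that $\omega_0$ is interior to each interval of
integration, and that the Lagrangian and the boundary data are of class
$C^{r+1}$, $r\ge2$. We prove that a local extremizer with continuous quantum
gradient, if it satisfies a strengthened lattice Legendre condition, is the
restriction of a $C^r$ function and solves the equation at every lattice
point. This holds for all $q\in\,]0,1[$ and in all dimensions. The non-strict
form of the condition is necessary for an extremum, and a quadratic example
with two unknowns shows that it cannot replace the strict form.
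\end{abstract}

\maketitle

\section{Introduction}

In a quantum variational problem, derivatives are replaced by difference
quotients on a lattice that accumulates at a point. For the operator of Hahn
\cite{Hahn}, the Euler--Lagrange equation was obtained by Malinowska and
Torres \cite{MT}. It has been extended to higher-order problems \cite{BMT0},
to the $q$-symmetric operator \cite{BM1} and to a general quantum operator
\cite{BM2}.

Fix $q\in\,]0,1[$ and $\omega\ge0$, and put $\sigma(t)=qt+\omega$ and
$\omega_0=\omega/(1-q)$. Brito da Cruz, Martins and Torres \cite{BMT}
introduced the Hahn symmetric operator
\[
\tilde D_{q,\omega}[f](t)
=\frac{f(\sigma(t))-f(\sigma^{-1}(t))}{\sigma(t)-\sigma^{-1}(t)}
\quad(t\ne\omega_0),\qquad
\tilde D_{q,\omega}[f](\omega_0)=f'(\omega_0).
\]
Their main result \cite[Theorem~3.8]{BMT} is the corresponding
Euler--Lagrange equation, for one unknown function of one variable. Besides
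conditions of uniform differentiability, it uses a hypothesis (H3) that
requires the momentum to be differentiable at $\omega_0$ along every
admissible function. This excludes even the Lagrangian $v^2$
(Remark~\ref{rem:source}).

In one variable such a hypothesis is easily avoided, as is known from the
calculus on time scales \cite{Bohner}. The situation changes in several
variables. The first variation controls only the sum of the derivatives of the
momenta, and does not show that the separate derivatives exist. The closest
earlier results concern double integrals on time scales \cite{AM,BG} (see
also the comments in \cite{FT}). In \cite{BG} the equation is derived for a
minimizer that is assumed to have continuous derivatives of second order.
Existence and uniqueness for nonlinear elliptic problems on time scale domains
were recently studied in \cite{BCC}. For ordinary multiple integrals, $C^1$
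extremals of smooth regular problems are smooth \cite{Morrey}, so second
derivatives need not be assumed. We know of no such theorem for quantum
multiple integrals, and our purpose is to prove one.

For functions $y$ of $d$ variables with values in $\R^m$ we consider the
problem
\begin{equation}\label{P}\tag{P}
\begin{gathered}
\mathcal L(y)=\int_{a_1}^{b_1}\!\!\cdots\!\int_{a_d}^{b_d}
L\bigl(t,y^\sigma(t),\nabla y(t)\bigr)\,
\tilde d_{q,\omega}t_d\cdots\tilde d_{q,\omega}t_1
\longrightarrow\text{extremize},\\
y\in\mathcal Y^1,\qquad y=\gamma\ \text{ on the boundary}.
\end{gathered}
\end{equation}
Here $\nabla y$ is the Hahn symmetric gradient, and $y\in\mathcal Y^1$ means
that $y$ and $\nabla y$ are continuous on the lattice. The data are
$\gamma:\R^d\to\R^m$ and a real function $L(t,u,v)$ on
$\R^d\times\R^m\times(\R^m)^d$. Each result uses some of the following
hypotheses:
\begin{enumerate}
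\item[(A1)] $L(t,\cdot,\cdot)$ is differentiable for every $t$;
\item[(A2)] along the given extremizer, $L_u,L_{v_1},\dots,L_{v_d}$ are
continuous on the lattice;
\item[(A3)] $L$ and $\gamma$ are of class $C^{r+1}$ for an integer $r\ge2$.
\end{enumerate}

Our main result is Theorem~\ref{thm:EL}. Its first part is elementary. Under
(A1) and (A2) it gives the Euler--Lagrange equation at the points with at most
one coordinate equal to $\omega_0$. For $d=m=1$ this contains the theorem of
\cite{BMT}, corrected in the case where one endpoint is an even iterate of the
other. The second part is the substance of the paper. When
$a_i<\omega_0<b_i$ for all $i$ and (A3) holds, it shows that a local
extremizer satisfying a strengthened Legendre condition is the restriction of
a $C^r$ function and solves the equation at \emph{all} lattice points
(Corollary~\ref{cor:all}). The differentiability of the momenta thus becomes a
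conclusion. The Legendre condition is needed only where some coordinate equals
$\omega_0$. It holds whenever $L_{vv}$ is definite, and also for some
indefinite $L_{vv}$.

The classical method of difference quotients is not available, because the
lattice has no translations. Moreover, a quantum derivative of the equation
has a different coefficient matrix, which need not be positive
(Remark~\ref{rem:diff}). We use instead a conservation law: in a suitable
basis, indexed by $k\in\Z^n$, the principal part of the frozen equation
preserves $k_1+\dots+k_n$.

Section~\ref{sec:calc} contains the definitions and develops Sobolev spaces on
the lattice. In Section~\ref{sec:lemmas} we prove the linear and nonlinear
regularity lemmas, and in Section~\ref{sec:opt} we deduce the optimality
conditions. Section~\ref{sec:leg} shows that the non-strict Legendre condition
is necessary for an extremum, but does not suffice for the Euler--Lagrange
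equation to hold everywhere.

\section{Hahn's symmetric calculus in several variables}\label{sec:calc}

The translation $t\mapsto t-\omega_0$ turns $\sigma$ into multiplication by
$q$, and it preserves the symmetric derivative and integral. We make this
translation in every variable. Hence, from now on and without loss of
generality, $\omega=\omega_0=0$.

Put $O(c)=\{q^{2i+1}c:i\in\mathbb N_0\}\setminus\{0\}$. For $a<b$, the
integral of \cite{BMT} is
\[
\int_a^bf(t)\,\tilde d_{q,0}t=\sum_t\nu(t)f(t),\qquad
\nu(t)=(q^{-1}-q)\,t\,\bigl(1_{O(b)}(t)-1_{O(a)}(t)\bigr).
\]
Let $\T$ be the closure of $\{\nu\ne0\}$, and set
\[
\T'=\{t\in\T:q^2t\in\T\},\qquad \X=q\T\cup\{a,b\}=q\T\cup q^{-1}\T .
\]
If $O(a)\cap O(b)=\emptyset$, then $\T'=\T=O(a)\cup O(b)\cup\{0\}$, which is
the set $[a,b]_{q,0}$ of \cite{BMT}. Otherwise one endpoint is an even iterate
of the other, $\T$ is finite, and $\T'$ is $\T$ without its point nearest to
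$0$. In both cases
\begin{equation}\label{eq:free}
q\,(\T'\setminus\{0\})=\X\setminus\{0,a,b\},\qquad
\nu(q^2t)=q^2\nu(t)\ne0\quad(t\in\T'\setminus\{0\}).
\end{equation}

Given $a_i<b_i$, $i=1,\dots,d$, we write $\nu_i,\T_i,\T_i',\X_i$ for these
objects and $\nu,\T,\T',\X$ for their products. The multiple integral of $f$
is $\sum_{t\in\T}\nu(t)f(t)$. The map $\sigma_i$ multiplies the $i$th
coordinate by $q$. We put $\sigma=\sigma_1\cdots\sigma_d$ and
$y^\sigma=y\circ\sigma$, and $e_i$ denotes the $i$th unit vector.

\begin{definition}
The Hahn symmetric partial derivatives of $f$ are
\[
\tilde D_i[f](t)=
\begin{cases}
\dfrac{f(\sigma_it)-f(\sigma_i^{-1}t)}{(q-q^{-1})t_i}&\text{if }t_i\ne0,\\[3mm]
\lim\limits_{h\to0}\dfrac{f(t+he_i)-f(t)}{h}&\text{if }t_i=0,
\end{cases}
\]
where the limit is taken within the domain of $f$. The gradient of
$y:\X\to\R^m$ is $\nabla y=(\nabla_1y,\dots,\nabla_dy)$, where
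$\nabla_iy(t)=\tilde D_i[y](\sigma\sigma_i^{-1}t)$ for $t\in\T$.
\end{definition}

The variables that are not differentiated are shifted as in \cite{BG}. With
this choice, $y^\sigma$ and all the $\nabla_iy$ involve the values of $y$ on
the same set $\X$. If $f$ is the restriction of a $C^s$ function $F$, $s\ge1$,
then $\tilde D_i[f]$ is the restriction of the $C^{s-1}$ function
\begin{equation}\label{eq:average}
t\longmapsto\frac1{q^{-1}-q}\int_q^{1/q}
\frac{\partial F}{\partial t_i}(t_1,\dots,\tau t_i,\dots,t_d)\,d\tau .
\end{equation}

To study functions near the origin we use an unbounded lattice. In the rest of
this section we fix $n\ge1$ and numbers $a_j<0<b_j$, $j=1,\dots,n$, and put
\[
Z_j=\{q^{2i}a_j,\ q^{2i}b_j:i\in\Z\},\qquad Z=\prod_jZ_j,\qquad
\mu(x)=\prod_j(q^{-2}-1)|x_j| .
\]
The spaces $L^p$, their norms $\|\cdot\|_p$ and the pairing
$\langle f,g\rangle=\sum_{x\in Z}\mu(x)f(x)g(x)$ refer to the weights $\mu$.
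Always $1<p<\infty$ and $p'=p/(p-1)$. Bounded sets have finite measure.
Functions may be vector-valued. Vectors carry the Euclidean norm and matrices
the operator norm. Define
\[
T_jf=f\circ\sigma_j^{-2},\qquad
\partial_jf=\frac{T_jf-f}{(q^{-2}-1)x_j},\qquad
\partial_j^*f=\frac{T_j^{-1}f-f}{(q^{-2}-1)x_j},
\]
and $\partial f=(\partial_1f,\dots,\partial_nf)$. These formulas make sense on
other lattices too. If $x=qt$ and $t_j\ne0$, then
\begin{equation}\label{eq:dict}
\nabla_jy(t)=\partial_jy(x),\qquad
\tilde D_j[P\circ\sigma_j](t)=-\partial_j^*(P\circ\sigma^{-1})(x).
\end{equation}
Operators with different indices commute, and direct computation gives
\begin{gather}
\partial_jT_j=q^{-2}T_j\partial_j,\qquad
\partial_j^*=-q^2T_j^{-1}\partial_j,\label{eq:comm}\\
\partial_j(fg)=(T_jf)\,\partial_jg+(\partial_jf)\,g,\qquad
\partial_j^*(fg)=(T_j^{-1}f)\,\partial_j^*g+(\partial_j^*f)\,g,
\label{eq:prod}\\
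g\,\partial_jf-f\,\partial_j^*g=\partial_j(f\,T_j^{-1}g).\label{eq:green}
\end{gather}
By iteration, for each multi-index $\alpha$ there are constants
$c_{\alpha\beta}$ such that
\begin{equation}\label{eq:leibniz}
\partial^\alpha(fg)=(T^\alpha f)\,\partial^\alpha g
+\sum_{0\ne\beta\le\alpha}c_{\alpha\beta}\,
(T^{\alpha-\beta}\partial^\beta f)\,\partial^{\alpha-\beta}g .
\end{equation}

\begin{definition}
A function on $Z$ \emph{has no jumps} if, for every $j$ and all fixed values
of the other variables, it has a finite two-sided limit as $x_j\to0$. For
$s\in\mathbb N_0$, the space $W^{s,p}$ consists of the functions $f$ such that
\[
\|f\|_{s,p}:=\sum_{|\alpha|\le s}\|\partial^\alpha f\|_p<\infty
\]
and $\partial^\alpha f$ has no jumps for $|\alpha|<s$.
\end{definition}

By \eqref{eq:comm}, the operators $T_j^{\pm1}$ are bounded on $W^{s,p}$. In
the next two lemmas $n=1$ and we omit the index $j$.

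\begin{lemma}\label{lem:parts}
If $f,\partial f\in L^p$, then the limits $f(0\pm)$ exist and
\begin{equation}\label{eq:jump}
f(0+)-f(0-)=f(b)-f(a)-\sum_{a<x<b}\mu(x)\,\partial f(x).
\end{equation}
If in addition $g,\partial g\in L^{p'}$, then
$\langle\partial f,g\rangle-\langle f,\partial^*g\rangle=(fg)(0-)-(fg)(0+)$.
\end{lemma}

\begin{proof}
We have $\mu\,\partial f=\operatorname{sgn}(x)(Tf-f)$. So the sum in
\eqref{eq:jump}, which converges absolutely, telescopes on each half-line. For
the second assertion, sum \eqref{eq:green} in the same way. There is no
contribution from infinity, because $\mu\to\infty$ there and hence $f,g\to0$.
\end{proof}

The basis in the next lemma is a form of the $q$-Fourier basis
(cf.~\cite{KS}). We construct it by the polar decomposition argument known
from the theory of $q$-normal operators \cite{Ota,CSS}.

\begin{lemma}\label{lem:basis}
There are $c>0$ and a real orthonormal basis $(\phi_k)_{k\in\Z}$ of $L^2$,
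contained in $W^{1,2}$, with the following properties, where
$\xi_k=cq^{-k}$.
\begin{enumerate}
\item $\partial\phi_k=\xi_k\phi_{k+1}$ and $\partial^*\phi_{k+1}=\xi_k\phi_k$.
\item $|\phi_k(x)|\le C\xi_k^{1/2}\min\{1,(\xi_k|x|)^{-1}\}$.
\item For every $s\in\mathbb N_0$, $\phi_k$ is the restriction of a function
$\Phi_k\in C^s(\R)$ with $|\Phi_k^{(i)}|\le C_s\,\xi_k^{i+1/2}$ for
$0\le i\le s$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $D$ be the operator $\partial$ in $L^2$ with domain $W^{1,2}$. It is
densely defined and injective, and it is closed by \eqref{eq:jump}. Let $g$ be
in the domain of $D^*$. Testing with functions supported at one point gives
$D^*g=\partial^*g$, so $\partial g\in L^2$ by \eqref{eq:comm}. Testing with
$1_{[-1,1]}$ and using Lemma~\ref{lem:parts} gives $g(0+)=g(0-)$. The same
lemma shows that every $g\in W^{1,2}$ is in the domain of $D^*$. Thus
\[
D^*=-qU^{-1}D,\qquad\text{where $U=q^{-1}T$ is unitary.}
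\]
Both $D$ and $D^*$ are injective, so in the polar decomposition $D=V|D|$ the
operator $V$ is unitary. We have
$D^*=(-U^{-1}V)(q|D|)=V^{-1}(V|D|V^{-1})$, and uniqueness of the polar
decomposition gives
\[
U=-V^2,\qquad V|D|V^{-1}=q|D| .
\]
Let $E_k$ be the spectral projection of $|D|$ for $[q^{-k},q^{-k-1}[$. Then
$VE_kV^{-1}=E_{k+1}$ and $\sum_kE_k=I$. Hence $E=E_0+E_1$ satisfies
$\sum_{i\in\Z}U^{-i}EU^i=I$. If $\delta_a,\delta_b$ are unit vectors supported
at $a$ and $b$, then the vectors $U^i\delta_a,U^i\delta_b$ form an orthonormal
basis. Consequently
\[
\operatorname{rank}E=\sum_{z\in\{a,b\}}\sum_{i\in\Z}
\langle U^{-i}EU^i\delta_z,\delta_z\rangle=2,
\]
and $E_0$ has rank one. Take a unit vector $\phi_0$ in its range, so that
$|D|\phi_0=c\phi_0$, and put $\phi_k=V^k\phi_0$. This proves item~1, and also
$\phi_{k+2}=-q^{-1}T\phi_k$.

2. For $f\in W^{1,2}$, telescoping $f^2$ from $x$ to infinity gives
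\[
f(x)^2\le\langle|\partial f|,|f|+|Tf|\rangle\le2\|\partial f\|_2\|f\|_2 .
\]
So $|\phi_k|\le(2\xi_k)^{1/2}$. Inserting this bound in
$\phi_k=\xi_{k-1}^{-1}\partial\phi_{k-1}$ gives the other one.

3. It suffices to treat $k=0,1$, since we can then require
$\Phi_{k+2}(x)=-q^{-1}\Phi_k(q^{-2}x)$. By items 1 and 2, every
$\partial^i\phi_k$ is bounded and has a limit at $0$. For $i\ge1$,
$\partial x^i$ is a nonzero multiple of $x^{i-1}$. So there is a polynomial
$\pi$ of degree at most $s$ such that $\partial^i(\phi_k-\pi)\to0$ at $0$ for
all $i\le s$. Summing the bounded function $\partial^{s+1}(\phi_k-\pi)$ from
the origin $s+1$ times, we get $\phi_k-\pi=O(|x|^{s+1})$. Choose
$\zeta,\theta\in C_c^\infty(\R)$ with $\zeta=\pi$ near $0$, $\theta(1)=1$ and
$\operatorname{supp}\theta\subset\,]q,q^{-1}[$, and put
\[
\Phi_k(x)=\zeta(x)+\sum_{z\in Z}\bigl(\phi_k(z)-\zeta(z)\bigr)\theta(x/z).
\]
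The terms of the sum have disjoint supports, so $\Phi_k=\phi_k$ on $Z$. For
$x\ne0$ and $i\le s$, the $i$th derivative of the sum is
$O(|x|^{-i}\min\{1,|x|^{s+1}\})$. It is therefore bounded and tends to zero at
the origin, which proves the claim.
\end{proof}

For general $n$ and $k\in\Z^n$, let $\phi_k$ be the product of the basis
functions with indices $k_1,\dots,k_n$ on $Z_1,\dots,Z_n$. Let
$\xi_j(k)=c_jq^{-k_j}$ be the corresponding numbers, and put
\[
\hat f(k)=\langle f,\phi_k\rangle,\qquad \Pi=\xi_1\cdots\xi_n,\qquad
\Lambda=(1+\xi_1^2+\dots+\xi_n^2)^{1/2}.
\]
We denote by $\ell^{s,p}$ the space of sequences $\beta$ on $\Z^n$ with finite
norm $\|\Lambda^s\Pi^{1/2-1/p}\beta\|_{\ell^p}$. A \emph{test function} is a
linear combination of products $f_1(x_1)\cdots f_n(x_n)$ in which every $f_j$
has bounded support and is constant near $0$.

\begin{theorem}\label{thm:sobolev}
Let $s\in\mathbb N_0$ and $1<p<\infty$.
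\begin{enumerate}
\item The map $f\mapsto\hat f$ is an isomorphism of $W^{s,p}$ onto
$\ell^{s,p}$. For $f\in W^{1,p}$,
\begin{equation}\label{eq:symbols}
\widehat{\partial_jf}(k+e_j)=\xi_j(k)\hat f(k),\qquad
\widehat{\partial_j^*f}(k)=\xi_j(k)\hat f(k+e_j).
\end{equation}
\item If $p>n$, every $f\in W^{s+1,p}$ is the restriction of a bounded
function of class $C^s(\R^n)$.
\item The test functions are dense in $W^{1,2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Let first $s=0$ and $n=1$. Identify $L^p$ and $\ell^{0,p}$ with unweighted
$\ell^p$ spaces, and put $\tau=\xi_k|x|$. By Lemma~\ref{lem:basis}, the
matrices of $f\mapsto\hat f$ and $\beta\mapsto\sum_k\beta(k)\phi_k$ are
bounded entrywise by
\[
C\min\{\tau^{1/p'},\tau^{-1/p}\}\qquad\text{and}\qquad
C\min\{\tau^{1/p},\tau^{-1/p'}\},
\]
respectively. When $k$ or $x$ is fixed, $\tau$ runs through at most two
geometric progressions. So the absolute row and column sums are bounded. The
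same is true for general $n$, where the matrices are tensor products. By
Schur's test both maps are bounded. By the $L^2$ expansion they are mutually
inverse on finitely supported elements, hence everywhere.

For $f\in W^{1,p}$, we obtain \eqref{eq:symbols} by applying
Lemma~\ref{lem:parts} on each line in direction $j$. Since $\Pi$ and $\Lambda$
change by bounded factors under $k\mapsto k\pm e_j$, it follows that
$\|f\|_{1,p}$ is equivalent to the norm of $\hat f$ in $\ell^{1,p}$.
Conversely, let $f\in L^p$ and $\hat f\in\ell^{1,p}$. The partial sums of the
expansion of $f$ have no jumps, and they converge in $L^p$ together with their
first differences. By \eqref{eq:jump} on each line, $f\in W^{1,p}$. The general
case follows by induction, because $f\in W^{s+1,p}$ if and only if
$f\in W^{1,p}$ and $\partial f\in W^{s,p}$.

2. Replace each $\phi_k$ in $f=\sum_k\hat f(k)\phi_k$ by the product of the
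extensions from Lemma~\ref{lem:basis}. The series and its derivatives up to
order $s$ converge uniformly, because for $p>n$
\[
\sum_k|\hat f|\,\Pi^{1/2}\Lambda^s
\le C\|f\|_{s+1,p}\sum_k\frac{\Pi^{1/p}}{\Lambda}
\le C\|f\|_{s+1,p}\prod_j\sum_{k_j}
\frac{\xi_j^{1/p}}{(1+\xi_j^2)^{1/(2n)}}<\infty .
\]

3. The products $\phi_k$ span a dense subspace, so we may take $n=1$. Replace
$f\in W^{1,2}$ by its limit $f(0)$ on $|x|<\varepsilon$ and by $0$ on
$|x|>1/\varepsilon$. The squared norm of the error is bounded by tails of
convergent series and by four junction terms. Two of these are at most
\[
C\sup_{|x|<\varepsilon}\frac{|f(x)-f(0)|^2}{|x|}
\le C\sum_{|z|<\varepsilon}\mu(z)|\partial f(z)|^2,
\]
by the Cauchy--Schwarz inequality. The other two are at most
$C\varepsilon\sup|f|^2$. All these quantities tend to zero with $\varepsilon$.
\end{proof}

\begin{corollary}\label{cor:swap}
For $f,g\in W^{1,2}$ and $i\ne j$,
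\[
\langle\partial_j^*f,\partial_j^*g\rangle
=q^2\langle\partial_jf,\partial_jg\rangle,\qquad
\langle\partial_i^*f,\partial_j^*g\rangle
=\langle\partial_jf,\partial_ig\rangle .
\]
\end{corollary}

\begin{proof}
The first identity follows from \eqref{eq:comm}, since $qT_j^{-1}$ is unitary.
By \eqref{eq:symbols}, both sides of the second are equal to
$\sum_k\xi_i(k)\xi_j(k)\hat f(k+e_i)\hat g(k+e_j)$.
\end{proof}

We also need a chain rule that keeps track of the leading constants.

\begin{lemma}\label{lem:chain}
Let $s\ge1$, and let $\Phi(u',u'')$ be a $C^s$ map between Euclidean spaces
with $\Phi(0)=0$ and with bounded derivatives of orders $1,\dots,s$. Suppose
that $|\Phi_{u'}|\le\delta'$ and $|\Phi_{u''}|\le\delta''$. Let
$\mathcal U\subset W^{s,p}$ be a family of functions that vanish outside a
common bounded set, and assume that $\mathcal U$ is bounded in
$W^{s-1,2^sp}$. Then there is $C$ such that, for all
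$u=(u',u'')\in\mathcal U$, we have $\Phi(u)\in W^{s,p}$ and
\[
\|\Phi(u)\|_{s,p}\le\delta'\|u'\|_{s,p}+\delta''\|u''\|_{s,p}+C .
\]
\end{lemma}

\begin{proof}
We have $|\Phi(u)|\le\delta'|u'|+\delta''|u''|$ and
\[
\partial_j\Phi(u)=\Psi(u,T_ju)\,\partial_ju,\qquad
\Psi(u,w)=\int_0^1\Phi'(u+\tau(w-u))\,d\tau,
\]
where $\Phi'$ is the Jacobian. The two blocks of $\Psi$ are bounded by
$\delta'$ and $\delta''$. This proves the case $s=1$.

Let $s\ge2$. Apply the induction hypothesis, with $(s-1,2p)$ in place of
$(s,p)$, to $\Psi-\Psi(0)$ and the pairs $(u,T_ju)$. It shows that
$\Psi(u,T_ju)-\Psi(0)$ is bounded in $W^{s-1,2p}$. By \eqref{eq:leibniz}, for
$|\alpha|\le s-1$ the difference
\[
\partial^\alpha\partial_j\Phi(u)
-\bigl(T^\alpha\Psi(u,T_ju)\bigr)\,\partial^\alpha\partial_ju
\]
is a finite sum of products of two factors, each bounded in $L^{2p}$. So it is
bounded in $L^p$. Write each nonzero multi-index of length at most $s$ in one
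way as $\alpha+e_j$ and add the resulting estimates. For $|\alpha|\le s-2$ no
factor in the formula has jumps, so $\Phi(u)\in W^{s,p}$.
\end{proof}

A \emph{cut-off} is the indicator function $\chi$ of a cube
$[-\varrho,\varrho]^n$, $\varrho>0$. It is locally constant on the closure
$\overline Z$. Every $\partial^\alpha\chi$ is bounded, has bounded support and
has no jumps. By \eqref{eq:leibniz}, multiplication by $\chi$,
$\partial_j\chi$ or $\partial_j^*\chi$ is bounded on $W^{s,p}$.

\begin{definition}
A function $f$ defined on $Z$ near the origin belongs to $\W^s$ if, for every
$p$, we have $\chi f\in W^{s,p}$ for some cut-off $\chi$, and hence for all
smaller ones.
\end{definition}

The class $\W^s$ is a vector space that contains the polynomials, and
$\partial_j\W^{s+1}\subset\W^s$. Bounded functions belong to $\W^0$. For
$s\ge1$, Theorem~\ref{thm:sobolev} shows that the members of $\W^s$ extend
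continuously to $\overline Z$ near the origin. Moreover,
\begin{equation}\label{eq:compose}
u\in\W^s,\quad \Phi\in C^s,\quad s\ge1\qquad\Longrightarrow\qquad
\Phi(u)\in\W^s .
\end{equation}
Indeed, $u$ is bounded near the origin, so we may suppose that $\Phi$ has
compact support. Then Lemma~\ref{lem:chain} applies to the last term of
$\chi\Phi(u)=\chi\Phi(0)+(\Phi-\Phi(0))(\chi u)$.

\section{Hahn's symmetric variational calculus in several variables}

We return to arbitrary endpoints $a_i<b_i$. Let $\mathcal Y^1$ be the space of
continuous functions $y:\X\to\R^m$ whose gradient exists and is continuous on
$\T$, with the norm $\sup|y|+\sup|\nabla y|$. The boundary $\partial\X$
consists of the points $x\in\X$ with $x_i\in\{a_i,b_i\}$ for some $i$. We
abbreviate $\{y\}(t)=(t,y^\sigma(t),\nabla y(t))$.

\begin{definition}\label{def:extr}
A function $y\in\mathcal Y^1$ is \emph{admissible} if $y=\gamma$ on
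$\partial\X$ and the series $\mathcal L(y)=\sum_{t\in\T}\nu(t)L\{y\}(t)$
converges absolutely. A \emph{local extremizer} of \eqref{P} is a local
minimum or maximum point of $\mathcal L$ on the set of admissible functions.
\end{definition}

Convergence is automatic when $L$ is continuous. For
$J\subset\{1,\dots,d\}$ put
\[
\Sigma_J=\{t\in\T':\ t_j=0\text{ if and only if }j\in J\}.
\]
These sets partition $\T'$. We call $J$ \emph{inner} if it is nonempty and
$a_j<0<b_j$ for all $j\in J$. In that case we use the notation of
Section~\ref{sec:calc} with $n=|J|$ and $Z=\prod_{j\in J}Z_j$.

For a family $A=(A_{ij})$ of real $m\times m$ matrices, write
$(Av)_i=\sum_jA_{ij}v_j$ and
\[
\Q_A(f)=\sum_{i,j}\langle A_{ij}\partial_jf,\partial_if\rangle,
\qquad f\in W^{1,2},\quad f:Z\to\R^m .
\]
We call $A$ \emph{coercive} if there is $\kappa>0$ such that
$\Q_A(f)\ge\kappa\|\partial f\|_2^2$ for all such $f$.

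\begin{definition}\label{def:regular}
Let $L\in C^2$, let $J$ be inner, and let $t\in\Sigma_J$. A function
$y\in\mathcal Y^1$ is \emph{regular} at $t$, or satisfies the
\emph{strengthened lattice Legendre condition} at $t$, if $A(t)$ or $-A(t)$ is
coercive, where
\[
A(t)=\bigl(L_{v_iv_j}\{y\}(t)\bigr)_{i,j\in J}.
\]
\end{definition}

In particular, $y$ is regular at $t$ if the Hessian $L_{vv}\{y\}(t)$ is
definite.

\subsection{Basic Lemmas}\label{sec:lemmas}

The three lemmas below concern functions on $Z$. The first shows that a
continuous field has no sources on the coordinate hyperplanes. The separate
terms $\partial_i^*P_i$ are not assumed to be integrable.

\begin{lemma}\label{lem:flux}
Let $P_1,\dots,P_n$ and $\eta$ be continuous on $\overline Z$. Suppose that
the $P_i$ have bounded support, that $\partial\eta$ is bounded on $Z$, and
that $\eta\sum_i\partial_i^*P_i\in L^1$. Then
\[
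\sum_i\langle P_i,\partial_i\eta\rangle
=\Bigl\langle\sum_i\partial_i^*P_i,\eta\Bigr\rangle .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:green}, the difference of the two integrands is
$\sum_i\partial_iH_i$, where $H_i=\eta\,T_i^{-1}P_i$. Sum it with the weights
$\mu$ over the set where $|x_j|\ge\varepsilon$ for all $j$. On each line in
direction $i$, the $i$th term telescopes to the difference of the values of
$H_i$ at two points with $|x_i|\le q^{-2}\varepsilon$. Since $H_i$ is
uniformly continuous and has bounded support, the total tends to zero with
$\varepsilon$.
\end{proof}

Let $g$ and $f=(f_1,\dots,f_n)$ belong to $L^p$. We say that $w\in W^{1,p}$ is
a weak solution of
\begin{equation}\label{eq:linear}
w+\sum_{i,j}\partial_i^*A_{ij}\partial_jw=g+\sum_i\partial_i^*f_i
\end{equation}
if $\langle w-g,\phi_k\rangle
+\sum_i\langle(A\partial w)_i-f_i,\partial_i\phi_k\rangle=0$ for all
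$k\in\Z^n$.

\begin{remark}\label{rem:diff}
By \eqref{eq:comm}, $\partial_i\partial_i^*=q^2\partial_i^*\partial_i$. So
applying $\partial_i$ to \eqref{eq:linear} multiplies the $i$th row of $A$ by
$q^2$. Even if $A$ is positive definite, the symmetric part of the new matrix
may be indefinite. This is why we do not estimate higher differences by
differentiating the equation.
\end{remark}

The next lemma is the main step. Its proof conjugates an operator by an
exponential weight, a device due to Combes and Thomas \cite{CT}. The idea of a
weight that is almost constant along the directions of strong interaction is
borrowed from many-body scattering theory (cf.~\cite{Graf}).

\begin{lemma}[Elliptic estimate]\label{lem:linear}
Let $A$ be coercive. For $g,f\in L^p$, equation \eqref{eq:linear} has exactly
one weak solution $w=\mathcal S(g,f)\in W^{1,p}$, and the operators
$\mathcal S$ for different $p$ agree on common data. Let $s\in\mathbb N_0$ and
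$s_-=\max\{s-1,0\}$. If $g\in W^{s_-,p}$ and $f\in W^{s,p}$, then
$w\in W^{s+1,p}$ and
\[
\|w\|_{s+1,p}\le K_{s,p}\bigl(\|g\|_{s_-,p}+\|f\|_{s,p}\bigr),
\]
with $K_{s,p}$ independent of $g$ and $f$.
\end{lemma}

\begin{proof}
Put $\beta=\Lambda\hat w$. By \eqref{eq:symbols}, the weak form of
\eqref{eq:linear} is $M\beta=\rho$, where
\begin{align*}
(M\beta)(k)&=\frac{\beta(k)}{\Lambda(k)^2}
+\sum_{i,j}\frac{\xi_i(k)\,\xi_j(k+e_i-e_j)}{\Lambda(k)\,\Lambda(k+e_i-e_j)}
\,A_{ij}\,\beta(k+e_i-e_j),\\
\rho(k)&=\frac1{\Lambda(k)}
\Bigl(\hat g(k)+\sum_i\xi_i(k)\hat f_i(k+e_i)\Bigr).
\end{align*}
By Theorem~\ref{thm:sobolev}, the norm of $\beta$ in $\ell^{s,p}$ is
equivalent to $\|w\|_{s+1,p}$, and that of $\rho$ is at most
$C(\|g\|_{s_-,p}+\|f\|_{s,p})$. The matrix $M$ is banded and has bounded
entries, so it is bounded on every $\ell^{s,p}$. It therefore suffices to find
one matrix $G$ that is a bounded inverse of $M$ on all these spaces.

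\emph{Step 1: the structure of $M$.} We may take $\kappa\le1$. For
$\beta\in\ell^2$,
\[
(M\beta,\beta)_{\ell^2}=\|w\|_2^2+\Q_A(w)\ge\kappa\|\beta\|_{\ell^2}^2 .
\]
So $M$ has an inverse $G$ on $\ell^2$ with $\|G\|\le1/\kappa$. The operator
$M$ commutes with the projections onto the level sets of $k_1+\dots+k_n$,
which are the level sets of $\Pi$. The same is then true of $G$, that is,
\begin{equation}\label{eq:conserve}
G_{kl}=0\quad\text{unless}\quad\Pi(k)=\Pi(l).
\end{equation}
An off-diagonal entry $M_{kl}$ can be nonzero only if $l=k+e_i-e_j$ with
$i\ne j$. In that case
\begin{equation}\label{eq:offdiag}
|M_{kl}|\le C\frac{\xi_i(k)\xi_j(k)}{\xi_i(k)^2+\xi_j(k)^2}
\le Cq^{|k_i-k_j|}.
\end{equation}

\emph{Step 2: a weight.} For $0<\varepsilon\le\frac12$ and $z\in\R^n$ put
\[
h(z)=\frac1\varepsilon\log\Bigl(1+\sum_je^{\varepsilon z_j}\Bigr).
\]
Its partial derivatives $h_i$ lie in $]0,1[$ and satisfy
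$h_i/h_j=e^{\varepsilon(z_i-z_j)}$. Hence
\[
|h_i-h_j|\le1-e^{-\varepsilon|z_i-z_j|}\le\min\{1,\varepsilon|z_i-z_j|\}.
\]
Fix $s$. Given $k^0\in\Z^n$ and $N>0$, define the bounded function
\[
\psi(k)=\min\bigl\{N,\ s\log(1/q)\,h(k)+\varepsilon|k-k^0|\bigr\}.
\]
If $l=k+e_i-e_j$, integration along the segment from $k$ to $l$ gives
\[
|\psi(k)-\psi(l)|\le C\min\{1,\varepsilon(|k_i-k_j|+2)\},
\]
with $C$ independent of $\varepsilon$, $k^0$ and $N$. Together with
\eqref{eq:offdiag}, this yields
\[
\bigl|e^{\psi(k)-\psi(l)}-1\bigr|\,|M_{kl}|
\le C\varepsilon\,(|k_i-k_j|+2)\,q^{|k_i-k_j|}\le C\varepsilon .
\]
The matrix $e^\psi Me^{-\psi}-M$ has zero diagonal and fewer than $n^2$
nonzero blocks in each row and column. So its norm on $\ell^2$ is at most
$C\varepsilon$.

\emph{Step 3: decay of $G$.} Fix $\varepsilon$ so small that this bound is at
most $\kappa/2$. Then $\|e^\psi Ge^{-\psi}\|\le2/\kappa$ for all $k^0$ and
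$N$. The difference $h(k)-\max\{0,k_1,\dots,k_n\}$ lies between $0$ and
$\varepsilon^{-1}\log(n+1)$, so $q^{-h}$ is comparable with $\Lambda$. Taking
$k^0=l$ and letting $N\to\infty$ in the $(k,l)$ entry, we obtain
\[
|G_{kl}|\le Ce^{-\varepsilon|k-l|}\,\Lambda(l)^s\Lambda(k)^{-s}.
\]
By this estimate, \eqref{eq:conserve} and Schur's test, $G$ is bounded on
$\ell^{s,p}$. The identities $GM=MG=I$ hold on finitely supported sequences,
and so on all of $\ell^{s,p}$.
\end{proof}

We pass to nonlinear equations by freezing the coefficients, as in the
classical theory \cite{Morrey}. An iteration takes the place of difference
quotients.

\begin{lemma}[Gain of one derivative]\label{lem:gain}
Let $s\ge1$, and let $F=(F_1,\dots,F_n)$ be a $C^s$ function of $(z,v)$, where
$z$ lies in a Euclidean space, $v\in(\R^m)^n$ and $F_i\in\R^m$. Let
$y,z\in\W^s$ and $g\in\W^{s-1}$, and suppose that $\partial y$ extends
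continuously to $\overline Z$ near the origin. Assume that
\[
\sum_i\partial_i^*\bigl[F_i(z,\partial y)\bigr]=g
\]
at the points of $Z$ near the origin, and that $A=F_v(z(0),\partial y(0))$ is
coercive. Then $y\in\W^{s+1}$.
\end{lemma}

\begin{proof}
We subtract a linear function from $y$ and constants from $z$ and $F$, and
translate the arguments of $F$ accordingly. So we may assume that $z(0)=0$,
$\partial y(0)=0$ and $F(0,0)=0$. Fix $p$, and define $p_s=p$ and
$p_{\ell-1}=2^\ell p_\ell$ for $1\le\ell\le s$. Put
\[
K=\max_{0\le\ell\le s}K_{\ell,p_\ell},\qquad \delta=\frac1{2nK}.
\]

\emph{Step 1: localization.} The function $R^0(z,v)=F(z,v)-Av$ vanishes at the
origin together with $R^0_v$. Choose $\theta\in C_c^\infty(\R)$ equal to the
identity near $0$, with $|\theta'|\le1$ and $\sup|\theta|$ small, and let it
act on each component. Then $R(z,v)=R^0(\theta(z),\theta(v))$ agrees with
$R^0$ near the origin, has bounded derivatives up to order $s$, and satisfies
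$|R_v|\le\delta$ everywhere.

The field $P=F(z,\partial y)$ is continuous on $\overline Z$ near the origin.
It belongs to $\W^{s-1}$, by boundedness if $s=1$ and by \eqref{eq:compose} if
$s\ge2$. For a sufficiently small cut-off $\chi$, put
\[
w=\chi y,\qquad h_j=(\partial_j\chi)\,T_jy,\qquad
g_0=\chi g+\sum_i(\partial_i^*\chi)\,T_i^{-1}P_i .
\]
Then $w,h,\chi z\in W^{s,p_0}$ and $g_0\in W^{s-1,p_0}$. These functions have
bounded support, so the same holds with every $p_\ell$ in place of $p_0$. By
\eqref{eq:prod}, $\chi\,\partial y=\partial w-h$ and
$\sum_i\partial_i^*(\chi P_i)=g_0$ on $Z$. Since $\chi^2=\chi$ and $R(0,0)=0$,
we also have
\[
\chi P=A(\partial w-h)+R\bigl(\chi z,\chi(\partial w-h)\bigr).
\]
Lemma~\ref{lem:flux} gives
$\sum_i\langle\chi P_i,\partial_i\phi_k\rangle=\langle g_0,\phi_k\rangle$ for
all $k$. Thus $w$ is a fixed point of the map
\[
\mathcal N(u)=\mathcal S\Bigl(w+g_0,\
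Ah-R\bigl(\chi z,\chi(\partial u-h)\bigr)\Bigr).
\]

\emph{Step 2: iteration.} On $W^{1,p_0}$, the map $\mathcal N$ has Lipschitz
constant at most $K\delta\le\frac12$. So the sequence $u_0=0$,
$u_{N+1}=\mathcal N(u_N)$ converges to $w$ in that space. We claim that it is
bounded in $W^{\ell+1,p_\ell}$ for $\ell=0,\dots,s$.

The case $\ell=0$ has just been proved. Let $\ell\ge1$, assume the claim for
$\ell-1$, and write $v_N=\chi(\partial u_N-h)$. The pairs $(\chi z,v_N)$ have
a common bounded support and are bounded in $W^{\ell-1,2^\ell p_\ell}$.
Lemmas~\ref{lem:chain} and~\ref{lem:linear} show, by induction on $N$, that
every $u_N$ lies in $W^{\ell+1,p_\ell}$. By \eqref{eq:leibniz} and the claim
for $\ell-1$,
\[
\|v_N\|_{\ell,p_\ell}\le n\|u_N\|_{\ell+1,p_\ell}+C .
\]
Applying the two lemmas to the whole sequence, we get
\[
\|u_{N+1}\|_{\ell+1,p_\ell}\le K\delta\|v_N\|_{\ell,p_\ell}+C'
\le\tfrac12\|u_N\|_{\ell+1,p_\ell}+C'',
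\]
with constants independent of $N$. This proves the claim.

Thus $(\hat u_N)$ is bounded in $\ell^{s+1,p}$ and converges termwise to
$\hat w$. By Fatou's lemma and Theorem~\ref{thm:sobolev},
$\chi y=w\in W^{s+1,p}$. Since $p$ was arbitrary, $y\in\W^{s+1}$.
\end{proof}

\subsection{Optimality Conditions}\label{sec:opt}

We can now prove the main result. The Hahn symmetric Euler--Lagrange equation
of problem \eqref{P} is
\begin{equation}\label{eq:EL}
L_u\{y\}(t)=\sum_{i=1}^d
\tilde D_i\bigl[\tau\mapsto L_{v_i}\{y\}(\sigma_i\tau)\bigr](t).
\end{equation}
When we say that it holds at $t$, this includes the existence of each of the
$d$ derivatives on the right.

\begin{theorem}[The Hahn symmetric Euler--Lagrange equation for multiple
integrals]\label{thm:EL}
Let $y_*$ be a local extremizer of \eqref{P}.
\begin{enumerate}
\item Under \textup{(A1)}, $y_*$ satisfies \eqref{eq:EL} on
$\Sigma_\emptyset$. Under \textup{(A1)} and \textup{(A2)}, it also satisfies
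\eqref{eq:EL} on every $\Sigma_J$ with $|J|=1$.
\item Assume \textup{(A3)}. Let $J$ be inner, and let $y_*$ be regular at every
point of $\Sigma_J$. Then $y_*$ is the restriction of a $C^r$ function near
each point of $\sigma(\Sigma_J)$, and it satisfies \eqref{eq:EL} on
$\Sigma_J$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $P_i=L_{v_i}\{y_*\}$.

1. Let $t\in\Sigma_\emptyset$ and $e\in\R^m$. By \eqref{eq:free}, the point
$\sigma t$ is isolated in $\X$ and is not in $\partial\X$. Let $\eta$ be equal
to $e$ at that point and to zero elsewhere. The only nonzero values of
$\eta^\sigma$ and $\nabla\eta$ are
\[
\eta^\sigma(t)=e,\qquad \nabla_i\eta(t)=\frac{e}{(q-q^{-1})t_i},\qquad
\nabla_i\eta(\sigma_i^2t)=\frac{-e}{q^2(q-q^{-1})t_i}.
\]
So $y_*+\varepsilon\eta$ is admissible, and only $d+1$ terms of
$\mathcal L(y_*+\varepsilon\eta)$ depend on $\varepsilon$. The derivative at
$\varepsilon=0$ vanishes. Since $\nu(\sigma_i^2t)=q^2\nu(t)\ne0$, this means
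that
\[
\Bigl(L_u\{y_*\}(t)
-\sum_i\frac{P_i(\sigma_i^2t)-P_i(t)}{(q-q^{-1})t_i}\Bigr)\cdot e=0 .
\]
As $e$ is arbitrary, \eqref{eq:EL} holds at $t$.

Now assume (A2) and let $t\in\Sigma_{\{j\}}$. For $h\in\T_j$ put
$f(h)=P_j(t+he_j)$. For $h\ne0$, the $j$th term of \eqref{eq:EL} at $t+he_j$
is $qg(h)$, where
\[
g(h)=\frac{f(h)-f(q^2h)}{(1-q^2)h}.
\]
All other terms of the equation are continuous at $h=0$, so $g$ has a limit
$\lambda$ there. Since $f$ is continuous,
\[
\frac{f(h)-f(0)}h=(1-q^2)\sum_{i\ge0}q^{2i}g(q^{2i}h)\longrightarrow\lambda
\qquad(h\to0).
\]
Thus the $j$th term exists at $t$ and equals $q\lambda$. So \eqref{eq:EL}
holds at $t$.

2. Split the variables as $x=(x',x'')$ and $t=(t',t'')$, where the first group
has indices in $J$, and let $x=qt$. By a \emph{slice} we mean a function
$x'\mapsto y_*(x',x'')$ on $Z$ near the origin, with $x''$ fixed in
$\prod_{i\notin J}(\X_i\setminus\{0\})$. If $|J|=d$ there is just one slice.
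We show by induction on $s=1,\dots,r+1$ that all slices belong to $\W^s$.

A slice with $x_i\in\{a_i,b_i\}$ for some $i\notin J$ is a restriction of
$\gamma$, and lies in $\W^{r+1}$ by \eqref{eq:compose}. For any other slice
$y$ we have $t''\in\prod_{i\notin J}(\T_i'\setminus\{0\})$, by
\eqref{eq:free}. Since $y_*\in\mathcal Y^1$, both $y$ and $\partial y$ extend
continuously to $\overline Z$ near the origin. In particular $y\in\W^1$.

Suppose that all slices lie in $\W^s$, where $1\le s\le r$, and let $y$ be a
slice of the second kind. By item~1 and \eqref{eq:dict}, for $x'\in Z$ near
the origin,
\begin{equation}\label{eq:slice}
\sum_{j\in J}\partial_j^*\bigl[F_j(z,\partial y)\bigr](x')
=-L_u\{y_*\}(t)
+\sum_{i\notin J}\frac{P_i(\sigma_i^2t)-P_i(t)}{(q-q^{-1})t_i}=:g(x').
\end{equation}
Here $F_j$ is the $C^r$ function $L_{v_j}$ with $t''$ held fixed, and
\[
z=\bigl(t',\,y,\,(\nabla_iy_*(t))_{i\notin J}\bigr).
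\]
For $i\notin J$, the function $\nabla_iy_*(t)$ is a linear combination of two
slices. Hence $z\in\W^s$. Likewise, every component of $\{y_*\}(t)$ and
$\{y_*\}(\sigma_i^2t)$, as a function of $x'$, is a polynomial, a linear
combination of slices, or a first difference of a slice. These components are
bounded and lie in $\W^{s-1}$. So $g\in\W^{s-1}$, by boundedness if $s=1$ and
by \eqref{eq:compose} otherwise.

Finally, $F_v(z(0),\partial y(0))$ is the family of
Definition~\ref{def:regular} at the point $(0,t'')\in\Sigma_J$. After changing
the sign of \eqref{eq:slice} if necessary, it is coercive.
Lemma~\ref{lem:gain} gives $y\in\W^{s+1}$, which completes the induction.

By Theorem~\ref{thm:sobolev} with $p>n$, every slice agrees with a $C^r$
function on $Z$ near the origin, and by continuity also on $\overline Z$. The
nonzero points of each $\X_i$ are isolated, so this is the asserted smoothness.
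By \eqref{eq:average}, for each fixed
$t''\in\prod_{i\notin J}(\T_i\setminus\{0\})$, the functions $L_u\{y_*\}$ and
$P_i$ are restrictions of $C^{r-1}$ functions of $t'$ near $0$. Since $r\ge2$,
a second use of \eqref{eq:average} shows that every term of \eqref{eq:EL}
exists and is continuous near $\Sigma_J$. The equation holds on
$\Sigma_\emptyset$, which is dense in $\T'$. Hence it holds on $\Sigma_J$.
\end{proof}

\begin{corollary}\label{cor:all}
Assume \textup{(A3)} and $a_i<\omega_0<b_i$ for all $i$. Let $y_*$ be a local
extremizer of \eqref{P} that is regular at every point of $\T$ with a
coordinate equal to $\omega_0$. Then $y_*$ is the restriction of a function of
class $C^r(\R^d)$. This function satisfies \eqref{eq:EL} at every point of
$\prod_i[a_i,b_i]_{q,\omega}$, with classical partial derivatives where
$t_i=\omega_0$.
\end{corollary}

\begin{proof}
Here $\T'=\T$, and every nonempty $J$ is inner. Near a point of $\partial\X$
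we have $y_*=\gamma$. Any other point of $\X$ is isolated or is covered by
item~2 of Theorem~\ref{thm:EL}. Since $\X$ is compact, a partition of unity
combines the local extensions into one $C^r$ function. By \eqref{eq:average},
the classical derivatives in \eqref{eq:EL} exist for this function. They agree
with the derivatives along the lattice, to which the theorem applies.
\end{proof}

In one variable, item~1 of the theorem already covers all points.

\begin{corollary}[cf.~{\cite[Theorem~3.8]{BMT}}]\label{cor:one}
Let $d=m=1$ and assume \textup{(A1)}. Let $y_*$ be a local extremizer, in the
sense of Definition~\ref{def:extr} or in that of \cite{BMT}. Then
\eqref{eq:EL} holds on $\T'\setminus\{\omega_0\}$. Under \textup{(A2)} it holds
on all of $\T'$, the derivative at $\omega_0$ being taken along the lattice.
\end{corollary}

\begin{proof}
The proof of item~1 uses only variations supported at one point different from
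$a$, $b$ and $\omega_0$. These are admissible in both settings.
\end{proof}

\begin{remark}\label{rem:source}
The hypotheses of \cite{BMT} imply (A1) and (A2) on the lattice, and under (H3)
the derivative along the lattice is the classical one. So
Corollary~\ref{cor:one} contains \cite[Theorem~3.8]{BMT} whenever
$O(a)\cap O(b)=\emptyset$.

In the remaining case, the set $[a,b]_{q,\omega}$ in that theorem has to be
reduced. Take $\omega=0$, $a=q^2$, $b=1$ and $L=u$. Then
$\mathcal L(y)=(1-q^2)y(a)$, so every admissible function is an extremizer,
while the equation would read $1=0$. Here $\T'$ is empty.

Note also that (H3) fails for $L=v^2$ and for $L=\sqrt{1+v^2}$. The sum of
$|t|^{3/2}$ and a suitable affine function is admissible, and its momentum is
not differentiable at $0$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:EL} makes no claim about the existence of extremizers, or
about $\Sigma_J$ when $|J|\ge2$ and $J$ is not inner. Such points lie outside
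the open box $\prod_i\,]a_i,b_i[$, and there the equation may be incompatible
with the boundary data. For instance, let $d=2$, $m=1$, $a_1=a_2=0$,
$\gamma=0$ and $L=\frac12|v|^2+u$. For every admissible function,
\eqref{eq:EL} at the corner $t=0$ reads $1=0$.
\end{remark}

The convexity argument of \cite[Theorem~3.10]{BMT}, combined with
Lemma~\ref{lem:flux}, gives a converse.

\begin{theorem}\label{thm:suff}
Let $a_i<\omega_0<b_i$ for all $i$, and let $L\in C^1$ be convex in $(u,v)$.
An admissible function $y_*$ that satisfies \eqref{eq:EL} on
$\Sigma_\emptyset$ is a global minimizer of \eqref{P}.
\end{theorem}

\begin{proof}
Let $y$ be admissible. Extend $\eta=y-y_*$ and
$P_i=L_{v_i}\{y_*\}\circ\sigma^{-1}$ by zero from $q\T$ to $\overline Z$. The
extensions are continuous, and $\partial\eta$ is bounded and vanishes off
$q\T$. For $t\in\Sigma_\emptyset$ we have $\nu(t)=\mu(qt)>0$ and, by
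\eqref{eq:dict}, $L_u\{y_*\}(t)=-\sum_i\partial_i^*P_i(qt)$. Convexity and
Lemma~\ref{lem:flux} give
\[
\mathcal L(y)-\mathcal L(y_*)\ge
-\Bigl\langle\sum_i\partial_i^*P_i,\eta\Bigr\rangle
+\sum_i\langle P_i,\partial_i\eta\rangle=0 . \qedhere
\]
\end{proof}

\begin{ex}
Let $m=1$ and $a_i<\omega_0<b_i$ for all $i$. Take $\gamma\in C^\infty$ and
the area integrand $L=\sqrt{1+|v|^2}$, whose Hessian $L_{vv}$ is positive
definite. By Corollary~\ref{cor:all} and Theorem~\ref{thm:suff}, an admissible
function is a minimizer if and only if
\[
\sum_{i=1}^d\tilde D_i\Bigl[
\frac{\nabla_iy}{\sqrt{1+|\nabla y|^2}}\circ\sigma_i\Bigr](t)=0
\qquad\text{for all }t\in\T .
\]
Every minimizer has a $C^r$ extension to $\R^d$ for each finite $r$.
\end{ex}

\subsection{The Legendre Condition}\label{sec:leg}

We first show that regularity is the strict form of a necessary condition.

\begin{theorem}[The lattice Legendre condition]\label{thm:legendre}
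Let $L\in C^2$, let $y_*$ be a local minimizer of \eqref{P}, let $J$ be inner,
and let $t\in\Sigma_J$. Put $c=\prod_{i\notin J}\nu_i(t_i)\ne0$, and let
$A(t)$ be as in Definition~\ref{def:regular} with $y=y_*$. Then
$c\,\Q_{A(t)}(f)\ge0$ for all $f\in W^{1,2}$. For a local maximizer the
inequality is reversed.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:sobolev}, we may assume that $f$ is a test function. Split
the variables as before and let $\lambda=q^{2N}$. Put
$\eta(x',x'')=f(x'/\lambda)$ if $x''=qt''$, and $\eta=0$ otherwise. Then
$\eta\in\mathcal Y^1$, and $\eta$ vanishes on $\partial\X$ for large $N$.

For $j\in J$, the function $\nabla_j\eta$ equals
$\lambda^{-1}(\partial_jf)(x'/\lambda)$ when $x''=qt''$, and vanishes
otherwise. The functions $\eta^\sigma$ and $\nabla_i\eta$, $i\notin J$, are
bounded uniformly in $N$. All these functions vanish outside a set of
$|\nu|$-measure $O(\lambda^n)$. Since the second derivatives of $L$ are
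continuous,
\[
\frac{d^2}{d\varepsilon^2}\mathcal L(y_*+\varepsilon\eta)\Big|_{\varepsilon=0}
=\lambda^{n-2}\bigl(c\,\Q_{A(t)}(f)+o(1)\bigr)\qquad(N\to\infty).
\]
The left-hand side is nonnegative at a minimizer and nonpositive at a
maximizer.
\end{proof}

For $n=1$, a symmetric matrix is coercive exactly when it is positive definite.
For $n\ge2$ coercivity is a weaker requirement.

\begin{proposition}\label{prop:sharp}
Put $A^\sharp_{ii}=q^{-2}A_{ii}$, and $A^\sharp_{ij}=A_{ji}$ for $i\ne j$. If
$A$ or $A^\sharp$ is positive definite, then $A$ is coercive. In particular,
for $m=1$, every symmetric positive semidefinite matrix with positive diagonal
entries is coercive.
\end{proposition}

\begin{proof}
The assertion about $A$ is clear. By Corollary~\ref{cor:swap},
\[
\Q_A(f)=\sum_{i,j}\langle A^\sharp_{ij}\partial_j^*f,\partial_i^*f\rangle,
\qquad\sum_j\|\partial_j^*f\|_2^2=q^2\|\partial f\|_2^2,
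\]
which gives the assertion about $A^\sharp$. In the last case,
$A^\sharp=A+(q^{-2}-1)\operatorname{diag}A$ is positive definite.
\end{proof}

For example, let $d=2$, $m=1$ and $L=v_1^2+v_2^2+2\rho v_1v_2$. The regularity
hypothesis of Corollary~\ref{cor:all} holds whenever $|\rho|<q^{-2}$, although
$L_{vv}$ is indefinite for $|\rho|>1$.

Our last example shows that regularity cannot be replaced by the necessary
condition of Theorem~\ref{thm:legendre}, even for a quadratic Lagrangian with
constant coefficients.

\begin{ex}
Let $d=m=2$, $a_1=a_2=-1$, $b_1=b_2=1$ and $\gamma=0$. Write $y=(y^1,y^2)$,
let $v_i^\alpha$ be the variable that corresponds to $\nabla_iy^\alpha$, and
take
\[
L=\frac{q^2}2\bigl((v_1^1)^2+(v_2^2)^2\bigr)+v_2^1\,v_1^2 .
\]
An admissible function, extended by zero, lies in $W^{1,2}$. By
Corollary~\ref{cor:swap},
\[
\mathcal L(y)=\tfrac12\|\partial_1^*y^1+\partial_2^*y^2\|_2^2\ge0 .
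\]
Let $\psi(x)=x_1^2x_2$ if $|x_2|\le|x_1|\le q^4$, and $\psi(x)=0$ otherwise.
Put
\[
y_*=(\partial_2^*\psi,\,-\partial_1^*\psi),
\]
extended to the axes by continuity. Near each point of
$\overline Z\setminus\{0\}$ the function $\psi$ is a polynomial, and so is
$y_*$. For small $x$ we have $\psi(q^2x)=q^6\psi(x)$, whence
$y_*=O(|x|^2)$ and $\partial y_*=O(|x|)$. Also, $y_*$ vanishes outside
$[-q^2,q^2]^2$. Therefore $y_*$ is admissible. Since $\mathcal L(y_*)=0$, it
is a global minimizer.

Consider the first component of \eqref{eq:EL} at the origin. The function
$y_*$ vanishes near each nonzero point of the second axis, so
$L_{v_2^1}\{y_*\}(0,t_2)=0$. For small $x_1$ we have
$y_*^1(x_1,0)=-q^2x_1^2$, so for small $t_1$
\[
L_{v_1^1}\{y_*\}(t_1,0)=-q^3(1+q^2)\,t_1 .
\]
Both derivatives in this component exist. Their sum is $-q^4(1+q^2)$, whereas
$L_u=0$. Thus the global minimizer $y_*$ violates the Euler--Lagrange equation
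at the origin. On the other hand, for every $\varepsilon>0$ the Hessian of
$L+\varepsilon|v|^2$ is coercive. By Theorem~\ref{thm:EL}, every local
extremizer of the perturbed problem satisfies its Euler--Lagrange equation at
the origin.
\end{ex}

\end{document}
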